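\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\eq}{\triangleq}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\RT}{R_{\mathrm{Thr}}}
\newcommand{\ET}{E_{\mathrm{Thr}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Asymptotic Power of Threshold Decoding\\ for Disjunctive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ non-adaptive group tests be applied to a circuit of $t=\lfloor 2^{RN}\rfloor$ elements. The threshold rule accepts the circuit as $s$-active (having at most $s$ defective elements) if the number of positive responses does not exceed a fixed threshold. We ask how rarely this rule can accept a circuit with more than $s$ defectives when its level of significance $\alpha$ is fixed. For every $0<\alpha<1$ and every $R\ge 3/s^3$, we prove that the exponent of this error probability as $N\to\infty$, optimized over all codes and thresholds, equals $(1+o(1))(\log_2e)/s^2$ as $s\to\infty$. The same converse shows that the optimal rate of codes on which the threshold rule never errs has order $1/s^3$. The previous upper bound on this rate was $O(\log s/s^2)$, and the bound $O(\log s/s^3)$ had been conjectured. Both results extend to testing $s$ against $s+d$ defectives for $d=o(s)$, with rates and exponents multiplied by~$d^2$.
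\end{abstract}

\section{Statement of Problem}

Let $N$, $t$, $s$, $d$ and $T$ be positive integers with $s+d\le t$ and $T<N$. We write $\eq$ for a defining equality and put $[N]\eq\{1,\dots,N\}$. A \emph{code} of length $N$ and size $t$ is a binary matrix $X=\|x_i(a)\|$, $i\in[N]$, $a\in[t]$. It has \emph{rate} $R$ if $t=\lfloor2^{RN}\rfloor$. Its rows are the tests, and its columns (\emph{codewords}) correspond to the elements of the circuit. For a collection $\S\subseteq[t]$ of defective elements, the \emph{response vector} $\x(\S)$ is the Boolean sum of the columns indexed by $\S$. Its weight $|\x(\S)|$ is the number of positive tests.

\subsection{Threshold Disjunctive Codes}

\begin{definition}
A code $X$ is an \emph{$(s,d)^T$-code} if $|\x(\S)|\le T$ whenever $|\S|\le s$, and $|\x(\S)|>T$ whenever $|\S|\ge s+d$. Let $t_{s,d}(N,T)$ be the largest size of such a code of length $N$, and put
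$$
\RT(s,d)\eq\varlimsup_{N\to\infty}\frac{\log_2\max_T t_{s,d}(N,T)}{N},\qquad
R_s(\tau)\eq\varlimsup_{N\to\infty}\frac{\log_2 t_{s,1}(N,\lfloor\tau N\rfloor)}{N},\quad 0<\tau<1.
$$
\end{definition}

The main case is $d=1$, which gives the $s^T$-codes of D'yachkov, Vorobyev, Polyanskii and Shchukin~\cite{dec,codes}. In such a code no sum of $s$ codewords covers another codeword, so it is a disjunctive $s$-code~\cite{ks}. Random coding and the classical bound for disjunctive codes give

\begin{theorem}[\cite{codes,dr}]\label{thOldR}
As $s\to\infty$,
$$
\frac{\log_2e}{4s^3}(1+o(1))\le\RT(s,1)\le\frac{2\log_2s}{s^2}(1+o(1)).
$$
\end{theorem}

It was conjectured in~\cite[Section~4]{codes} that $\RT(s,1)=O(\log s/s^3)$. As observed there, a theorem of De~Bonis~\cite{db} gives this estimate for $R_s(\tau)$ when $\tau$ has order $1/s$.

\subsection{Hypothesis Test}

Consider the hypotheses $\{H_0:|\S|\le s\}$ and $\{H_1:|\S|\ge s+d\}$. The \emph{threshold decision rule} of~\cite{dec} accepts $H_0$ if and only if $|\x(\S)|\le T$. Introduce
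$$
\e_0(T,X)\eq\frac{|\{\S:|\S|=s,\ |\x(\S)|>T\}|}{\binom ts},\qquad
\e_1(T,X)\eq\frac{|\{\S:|\S|=s+d,\ |\x(\S)|\le T\}|}{\binom t{s+d}}.
$$
Since $|\x(\S)|$ is monotone in $\S$, these are the largest error probabilities of the first and second kind over all distributions under which collections of equal size are equiprobable. The exponent of the maximal error probability is
$$
\ET(s,d,R)\eq\varlimsup_{N\to\infty}-\frac1N\log_2\min_{T,X}\max\{\e_0(T,X),\e_1(T,X)\},
$$
where $X$ runs over all codes of length $N$ and rate $R$. Taking $d=1$ and fixing $T=\lfloor\tau N\rfloor$ gives the exponent $E_s(\tau,R)$ of~\cite{dec}. Hypotheses separated by a gap appear in the journal version of~\cite{hyp}.

\begin{theorem}[\cite{dec,hyp}]\label{thOldE}
For $R>0$, we have $\ET(s,1,R)\ge\frac{\log_2e}{4s^2}(1+o(1))$ as $s\to\infty$. For $R>1/s$, we have $\ET(s,1,R)\le1/s$.
\end{theorem}

The upper bounds in Theorems~\ref{thOldR} and~\ref{thOldE} hold for every decision rule, so they do not measure what is lost by only counting positive responses. The conventional rule, which counts the codewords covered by $\x(\S)$, never accepts a circuit with more than $s$ defectives. The threshold rule may do so, and we ask how rare this event can be made.

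\begin{definition}
For a level of significance $\alpha$, $0<\alpha<1$, the \emph{power exponent} of the threshold rule is
$$
E_\alpha(s,d,R)\eq\varlimsup_{N\to\infty}-\frac1N\log_2\min\{\e_1(T,X):\e_0(T,X)\le\alpha\},
$$
where the minimum is over all thresholds and all codes of length $N$ and rate $R$.
\end{definition}

This is the analogue of the exponent in Stein's lemma. The definitions imply
\begin{equation}\label{EleE}
\ET(s,d,R)\le E_\alpha(s,d,R).
\end{equation}

\section{Bounds on Error Exponents and Rates}

In the asymptotic statements below, $s\to\infty$ and $d=d(s)$ is any sequence of positive integers with $d=o(s)$. The terms $o(1)$ are uniform in $\alpha$, $R$ and $\tau$. Put
$$
c_0\eq\tfrac25\left(\ln5-\tfrac45\right)\log_2e=0.467\ldots
$$

\begin{theorem}\label{thPower}
For $0<\alpha<1$ and $R\ge3d^2/s^3$,
$$
E_\alpha(s,d,R)=\frac{d^2\log_2e}{s^2}(1+o(1)).
$$
\end{theorem}

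\begin{theorem}\label{thRate}
The optimal rate of $(s,d)^T$-codes satisfies
$$
c_0\,\frac{d^2}{s^3}(1+o(1))\le\RT(s,d)\le\frac{3\log_2e}{2}\,\frac{d^2}{s^3}(1+o(1)).
$$
\end{theorem}

\begin{theorem}\label{thMax}
\textnormal{\textbf{1.}} For $R\ge3d^2/s^3$,
$$
c_0\,\frac{d^2}{s^2}(1+o(1))\le\ET(s,d,R)\le\frac{d^2\log_2e}{s^2}(1+o(1)).
$$
\textnormal{\textbf{2.}} For every $s$, every $0<\tau<1$ and every $R>R_s(\tau)$, we have $E_s(\tau,R)\le sR_s(\tau)$. Consequently, in this whole range $E_s(\tau,R)\le\frac{3\log_2e}{2s^2}(1+o(1))$.
\end{theorem}

Theorem~\ref{thRate} proves the conjecture of~\cite{codes} and shows that its logarithmic factor is unnecessary. Disjunctive $s$-codes of rate $\Omega(1/s^2)$ are well known to exist (see the account in~\cite{hyp}), so error-free threshold decoding costs a factor of order at least $s$ in the rate. Theorem~\ref{thMax} shows that the optimized random coding bound of~\cite{dec} has the correct order.

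Table~\ref{tab} compares the bounds for $d=1$. The contribution lies in the upper bounds. The lower bounds are routine random coding, and the choice of threshold that gives $c_0$ is already visible in the numerical optima of~\cite[Table~1]{dec}. We do not determine the leading constants of $\RT$ and $\ET$, and our asymptotic upper bounds give no numerical information for small $s$.

\begin{table}[ht]
\caption{Leading terms of the bounds for $d=1$, $s\to\infty$}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & lower bound & upper bound & earlier upper bound\\
\hline
$E_\alpha$, \ $R\ge3/s^3$ & $1.442\ldots/s^2$ & $1.442\ldots/s^2$ & ---\\
\hline
$\ET$, \ $R\ge3/s^3$ & $0.467\ldots/s^2$ & $1.442\ldots/s^2$ & $1/s$ \ (for $R>1/s$)\\
\hline
$\RT$ & $0.467\ldots/s^3$ & $2.164\ldots/s^3$ & $2\log_2s/s^2$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
Theorem~\ref{thRate} also applies to lossless expanders. Let a bipartite graph have $t$ left vertices of degree $w$ and $N$ right vertices, and let every $k$ left vertices have at least $(1-\epsilon)kw$ neighbours. Its matrix is an $(s,k-s)^{sw}$-code with $s=\lceil(1-\epsilon)k\rceil-1$. Hence, as $\epsilon\to0$ and $\epsilon k\to\infty$, we get $N\ge(\frac23-o(1))\,k\epsilon^{-2}\ln t$ for all $t\ge t_0(k,\epsilon)$.
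\end{remark}

\section{Proofs of Theorems}

\subsection{Lower Bounds}

Fix an integer $q\ge s+d$ and put $w\eq\lfloor N/q\rfloor$. Take $w$ disjoint blocks of $q$ rows. Give each column a single $1$ in each block, uniformly and independently, and put $0$ elsewhere. For a fixed $(s+d)$-set $\S$, write $|\x(\S)|=(s+d)w-L$, where $L$ counts the ones that fall into a row already occupied by an earlier column of $\S$. For a one of the $j$-th column, this has conditional probability at most $(j-1)/q$. So, if $m\ge\binom{s+d}2/q$ and $\lambda\ge0$, then $\Ex e^{\lambda L}\le\exp\{(e^\lambda-1)mw\}$. It follows that
\begin{equation}\label{poisson}
\Pr\{L\ge yw\}\le\exp\{-w(y\ln(y/m)-y+m)\},\qquad y>m.
\end{equation}

\emph{Theorem~\ref{thPower}.} Take
$$
q\eq\lceil s(s/d)^{3/4}\rceil,\qquad T\eq\Big\lfloor w\Big(s-\tbinom s2/q+s^3/q^2\Big)\Big\rfloor.
$$
The mean weight of a sum of $s$ columns in one block is $q(1-(1-1/q)^s)\le s-\binom s2/q+\binom s3/q^2$. By the law of large numbers, $\Ex\e_0\to0$ as $N\to\infty$. To bound $\Ex\e_1$, use~\eqref{poisson} with $m=\binom{s+d}2/q$ and $y=d+\binom s2/q-s^3/q^2$. Our choice of $q$ gives $s/q\to0$, $s^3/q^2=o(d)$ and $d=o(m)$. Hence $y-m\sim d$ and
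$$
y\ln(y/m)-y+m\sim d^2/(2m)\sim qd^2/s^2.
$$
By Markov's inequality, for any $R>0$ and all large $N$ some code of rate $R$ has $\e_0\le\alpha$ and $\e_1\le2\Ex\e_1$. This gives the lower bound.

\emph{Theorems~\ref{thRate} and~\ref{thMax}.} Take $q\eq\lceil5\binom{s+d}2/d\rceil$ and $T\eq sw$. Then $\e_0=0$, and~\eqref{poisson} with $y=d$, $m=d/5$ gives
$$
\Ex\e_1\le p\eq\exp\{-wd(\ln5-4/5)\}.
$$
Since $d/q\sim2d^2/(5s^2)$, the lower bound in Theorem~\ref{thMax} follows. For $t=\lfloor p^{-1/(s+d-1)}\rfloor$, the mean number of $(s+d)$-sets with $|\x(\S)|\le T$ is at most $t/2$. Deleting a column from each of them gives an $(s,d)^T$-code of size at least $t/2$. This proves the lower bound in Theorem~\ref{thRate}.\qed

\subsection{Upper Bounds}

The converse is proved by drawing $s+d$ slightly correlated codewords. The $j$-th of them will have correlation $u_j$, in a suitable inner product, with all later ones. We use two sequences $u_1,\dots,u_{s-1}$:
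$$
\text{(a)}\quad u_j\eq d\Big/\binom{s-1}2,\qquad\qquad
\text{(b)}\quad u_j\eq d(s-j)\Big/\sum_{l=1}^{s-2}l^2.
$$
Put $u_j\eq0$ for $j\ge s$, and let
$$
\rho\eq\frac12\sum_{j=1}^{s-1}u_j^2,\qquad \eta\eq\frac12\sum_{j=1}^{s-1}(s+d-j)u_j^2,\qquad\delta\eq s^{-1/3}.
$$
Direct summation gives
\begin{equation}\label{values}
\text{(a)}\quad\rho\sim\frac{2d^2}{s^3},\quad\eta\sim\frac{d^2}{s^2};\qquad\qquad
\text{(b)}\quad\rho\sim\frac{3d^2}{2s^3},\quad\eta\sim\frac{9d^2}{8s^2}.
\end{equation}
In both cases, for large $s$,
\begin{equation}\label{sched}
\sum_{j=2}^{s-1}(s-j)u_j=d,\qquad\frac2{s^2}\le u_1=\max_ju_j\le\frac1s,\qquad\rho\ge\max\Big\{\frac{su_1^2}7,\frac1{s^3}\Big\}.
\end{equation}

\begin{proposition}\label{prop}
Let $d=o(s)$, let $s$ be sufficiently large, and take either sequence \textup{(a)} or \textup{(b)}. For any $0<\alpha<1$ and $N\ge N_0(s,d,\alpha)$, every code $X$ and threshold $T$ with
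$$
\ln t\ge(1+3\delta)\rho N\quad\text{and}\quad\e_0(T,X)\le\alpha
$$
satisfy $\e_1(T,X)\ge\exp\{-(\eta+5\delta s\rho)N\}$.
\end{proposition}

The proof occupies Section~\ref{secProof}. We first derive the theorems.

Since $3\ln2>2$, case (a) applies to all rates $R\ge3d^2/s^3$ when $s$ and $N$ are large. By~\eqref{values} it gives the upper bound in Theorem~\ref{thPower}, and then~\eqref{EleE} gives the upper bound in Statement~1 of Theorem~\ref{thMax}. An $(s,d)^T$-code has $\e_0=\e_1=0$, so for large $N$ case (b) forces $\ln t<(1+3\delta)\rho N$. This is the upper bound in Theorem~\ref{thRate}.

For Statement~2 of Theorem~\ref{thMax}, put $T=\lfloor\tau N\rfloor$ and $n\eq\max\{t_{s,1}(N,T),s\}+1$. For large $N$, a code of rate $R>R_s(\tau)$ has at least $2n$ columns. Choose $2n$ of them at random, and let $\e\eq\max\{\e_0,\e_1\}$. The mean number of their $s$- and $(s+1)$-subsets on which the rule errs is at most $2\e(2n)^{s+1}$. This number exceeds $n$, since otherwise deletion would leave an $(s,1)^T$-code of size at least $n$. Hence $\e>\frac14(2n)^{-s}$, and $E_s(\tau,R)\le sR_s(\tau)$. The last assertion follows from $R_s(\tau)\le\RT(s,1)$.\qed

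\section{Proof of Proposition~\ref{prop}}\label{secProof}

We construct a distribution on $(s+d)$-tuples of codewords under which the mean number of positive responses is below $T$. We then show that it is close enough to the uniform distribution for a change of measure.

\subsection{Correlated Pairs}

Zou, Chen, \"Ozg\"ur and Wang~\cite{zcow} proved that the Gaussian law needs the most mutual information to reach a prescribed correlation with a copy of itself. In dimension $N$, the Gaussian cost of a small correlation $u$ is about $Nu^2/2$. The next two lemmas are an approximate form of this principle. We also need a pointwise bound on the density of the coupling and a bound on its cost within each class of a given partition, so we give a separate proof. It rests on the moment inequality of Welch and Sidelnikov~\cite{welch,sid}.

\begin{lemma}\label{lemUnit}
Let $0<u\le1/4$ and $N\ge N_0(u)$. Put
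$$
k^*\eq4Nu^2,\qquad N'\eq N+k^*+3,\qquad D\eq N'u^2/2+\ln(2/u^3).
$$
Let $\nu$ be a distribution on a finite set, let $\vv(a)\in\mathbb R^N$ be unit vectors indexed by this set, and let $\varphi(a,b)\eq\langle\vv(a),\vv(b)\rangle$. Then there is a symmetric distribution $P(a,b)=f(a,b)\nu(a)\nu(b)$, supported on $\{\varphi>0\}$, such that
$$
\Ex_P\varphi\ge u,\qquad\Ex_P\ln f\le D,\qquad f\le u^{-k^*}.
$$
\end{lemma}

\begin{proof}
Expectations without a subscript refer to independent $a,b$ with law $\nu$. For every positive integer $n$, we have $\Ex\varphi^n=\|\Ex\vv^{\otimes n}\|^2\ge0$. If $\boldsymbol\omega$ is uniform on the unit sphere, then expanding $\|\Ex\vv^{\otimes2p}-\Ex\boldsymbol\omega^{\otimes2p}\|^2\ge0$ gives
$$
\Ex\varphi^{2p}\ge\Ex\omega_1^{2p}=\frac{(2p-1)!!}{N(N+2)\cdots(N+2p-2)}.
$$
For real $k\in[1,k^*]$ put $M(k)\eq\Ex(\varphi^+)^k$, where $\varphi^+\eq\max\{\varphi,0\}$. This function is non-increasing. Let $2p-1$ be the least odd integer that is at least $k$, so that $2p<k+3$. Using $(2p-1)!!\ge(2p/e)^p$, we obtain, for every $0<y\le1$,
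$$
M(k)\ge M(2p-1)\ge\tfrac12\Ex|\varphi|^{2p-1}\ge\tfrac12\Ex\varphi^{2p}
\ge\tfrac12\Big(\frac{2p}{eN'}\Big)^p\ge\tfrac12\,y^{k+3}e^{-N'y^2/2}.
$$
The last step uses $\ln z\ge1-1/z$ with $z=2p/(N'y^2)$. The choices $y=u$ and $y=2u$ give, respectively,
\begin{equation}\label{moments}
M(k)\ge u^ke^{-D}\quad(1\le k\le k^*),\qquad M(k^*)\ge u^{k^*}.
\end{equation}
The second inequality holds for large $N$ because $4\ln2>2+8u^2$.

Let $P_k$ have density $f_k\eq(\varphi^+)^k/M(k)$. Then $f_k\le1/M(k^*)\le u^{-k^*}$. The function
$$
I(k)\eq\Ex_{P_k}\ln f_k=k\,\Ex_{P_k}\ln\varphi-\ln M(k)
$$
is continuous and non-negative, and $I(1)\le-\ln M(1)\le\ln(2N)\le D$. If $I(k^*)\le D$, take $k=k^*$. Otherwise take $k$ with $I(k)=D$. In both cases~\eqref{moments} gives
$$
k\,\Ex_{P_k}\ln\varphi=I(k)+\ln M(k)\ge k\ln u.
$$
By Jensen's inequality, $\Ex_{P_k}\varphi\ge u$.
\end{proof}

We now prescribe the marginals. Write $\ln^+z\eq\max\{\ln z,0\}$.

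\begin{lemma}\label{lemPair}
Let $0<u\le1/4$ and $N\ge N_0(u)$. Let $\mu$ be a distribution on a finite set $\Omega$ that is partitioned into at most $N^2$ classes, and let $\vv:\Omega\to\mathbb R^N$ satisfy $\|\vv\|^2\le N$. Then there is a distribution $P(a,b)=g(a,b)\mu(a)\mu(b)$ with both marginals equal to $\mu$ such that, for $\xi\eq\lceil\ln^+g\rceil$,
\begin{enumerate}
\item[\textup{(i)}] $\Ex_P\langle\vv(a),\vv(b)\rangle\ge u\,\Ex_\mu\|\vv\|^2-2$;
\item[\textup{(ii)}] $\sum_{a\in C}\sum_bP(a,b)\xi(a,b)\le N(u^2/2+3u^4)\,\mu(C)$ for every class $C$;
\item[\textup{(iii)}] $\xi\le5Nu^2\ln(1/u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\mu$ has full support, putting $g=1$ elsewhere. Take $D$ and $k^*$ from Lemma~\ref{lemUnit}, and let $\theta\eq N^{-3}(N+1)^{-1}$ and $D'\eq D+2\ln(1/\theta)+1$. Call a symmetric distribution $P=g\cdot(\mu\times\mu)$ with marginal $\pi$ \emph{admissible} if
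\begin{gather}
\Ex_P\langle\vv(a),\vv(b)\rangle\ge u\,\Ex_\pi\|\vv\|^2-1,\label{adm1}\\
g\le\theta^{-2}u^{-k^*},\qquad\sum_{a\in C}\sum_bP(a,b)\ln^+g(a,b)\le D'\pi(C)\ \text{ for all classes }C.\label{adm2}
\end{gather}
Since $z\ln^+z$ is convex, the admissible distributions form a compact convex set.

Every $A\subseteq\Omega$ with $\mu(A)\ge1/N$ carries an admissible distribution on $A\times A$. Indeed, there are an integer $n\ge0$ and a set $A'\subseteq A$ inside one class such that $\mu(A')\ge\theta$ and $n\le\|\vv\|^2<n+1$ on $A'$. Apply Lemma~\ref{lemUnit} to $\nu=\mu(\cdot\,|A')$ and the vectors $\vv/\|\vv\|$, taking any unit vector where $\vv=0$. On the support of the resulting $P$ we have $\langle\vv(a),\vv(b)\rangle\ge n\varphi(a,b)$, which gives~\eqref{adm1}. Its density satisfies $g\le f/\theta^2$. Also $\Ex_P\ln^+g\le\Ex_P\ln g+1$, because $z\ln(1/z)\le1$. This gives~\eqref{adm2}.

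Choose an admissible $P$, with marginal $\pi$, and a number $\lambda\in[0,1]$ such that $\lambda\pi\le\mu$ and $\lambda$ is as large as possible. Let $A\eq\{a:\lambda\pi(a)<\mu(a)\}$. If $\mu(A)\ge1/N$, then adding to $\lambda P$ a small multiple of an admissible distribution on $A\times A$ would increase $\lambda$. Therefore $1-\lambda\le\mu(A)<1/N$. We can thus write $\mu=(1-\frac1N)\pi+\frac1N\pi'$, where $\pi'$ is a distribution with $\pi'\le N\mu$.

The distribution
$$
P^*\eq\Big(1-\frac1N\Big)P+\frac1N\,\pi'\times\pi'
$$
has both marginals equal to $\mu$. Under $\pi'\times\pi'$ the mean inner product is $\|\Ex_{\pi'}\vv\|^2\ge0$, and $\frac1N\Ex_{\pi'}\|\vv\|^2\le1$. So~\eqref{adm1} yields (i) for $P^*$. The density of $\pi'\times\pi'$ is at most $N^2$, so it satisfies~\eqref{adm2}, and by convexity so does $P^*$. Since $D'=N(u^2/2+2u^4)+O(\ln N)$, properties (ii) and (iii) follow for large~$N$.
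\end{proof}

\subsection{Choice of a Subcode}

From now on, the assumptions of Proposition~\ref{prop} are in force. It is convenient to count negative responses. Put $\bar x_i(a)\eq1-x_i(a)$ and
$$
Z(a_1,\dots,a_k)\eq\sum_{i=1}^N\prod_{j=1}^k\bar x_i(a_j),\qquad U\eq N-T.
$$
The rule accepts $H_0$ exactly when $Z\ge U$. For $\Omega\subseteq[t]$ and $\beta>0$, let $r_i(\Omega)$ be the mean of $\bar x_i$ over $\Omega$, and let $\Phi_\Omega(\beta)\eq\sum_ir_i(\Omega)^\beta$. Finally, put
$$
\gamma\eq(s-1)u_1\in[1/s,1],\qquad\sigma\eq s^{-5}/2.
$$

\begin{lemma}\label{lemSub}
Either $\e_1(T,X)\ge e^{-\eta N}$, or there is a set $\Omega\subseteq[t]$ with $|\Omega|\ge ct$, where $c=c(s,\alpha)>0$, such that
\begin{equation}\label{slack}
(1-\gamma)\Phi_\Omega(s)+\gamma\,\Phi_\Omega(s-1)\ge U+\sigma N.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa\eq(1-\alpha)/3$, and let $a_1,\dots,a_s$ be independent and uniform on $[t]$. With probability at least $(1-\alpha)(1-s^2/t)\ge2\kappa$, they are distinct and $Z\eq Z(a_1,\dots,a_s)\ge U$. Call this event $G$. A row is \emph{private} for $a_l$ if $a_l$ is the only one of the $s$ columns with a $1$ in it.

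\emph{Case 1: with probability at least $\kappa$, the event $G$ holds and some $a_l$ has at most $s^{-4}N$ private rows.} By symmetry, this happens for $l=s$ with probability at least $\kappa/s$. The number of sets of at most $s^{-4}N$ rows is
$$
J\le(es^4)^{s^{-4}N}\le e^{\rho N/2},
$$
by~\eqref{sched}. So, for a fraction at least $\kappa/(2s)$ of the tuples $(a_1,\dots,a_{s-1})$, there are at least $\kappa t/(2sJ)\ge2d$ values of $a_s$ that satisfy $G$ and have the same private rows. Any $d+1$ of these values, together with $a_1,\dots,a_{s-1}$, form an $(s+d)$-set with $Z\ge U$. Since $\eta\ge(d+1)\rho$, for large $N$ we get
$$
\e_1\ge\frac{\kappa}{2s}\Big(\frac{\kappa}{4sJ}\Big)^{d+1}\ge e^{-\eta N}.
$$

\emph{Case 2: otherwise.} Let $Z^{(l)}$ be the value of $Z$ with $a_l$ omitted. Then $Z^{(l)}-Z$ is the number of private rows of $a_l$. Hence, with probability at least $\kappa$,
\begin{equation}\label{F}
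F\eq(1-\gamma)Z+\frac\gamma s\sum_{l=1}^sZ^{(l)}\ge U+\gamma s^{-4}N\ge U+2\sigma N.
\end{equation}
We pass to a mean value by conditioning on a few coordinates, as in the pinning argument of~\cite{mont,rt}. Fix an integer $K$ with $sK^{-1/2}\le\kappa\sigma^2/3$. Let $i,i_1,i_2,\dots$ be independent uniform rows, and let $a$ be a uniform column. Let $V_k\in[0,1]$ be the mean conditional variance of $x_i(a)$ given the rows and the bits $x_{i_1}(a),\dots,x_{i_k}(a)$. For any two bits $B,B'$, the Cauchy--Schwarz inequality gives $\Var\Ex(B|B')\ge\Cov(B,B')^2$. Thus $V_k-V_{k+1}$ is at least the mean squared conditional covariance of $x_i(a)$ and $x_{i_{k+1}}(a)$. For some $k<K$, this difference is at most $1/K$.

Fixing suitable rows $i_1,\dots,i_k$, we get a partition of $[t]$ into at most $2^K$ cells such that
$$
\sum_C\frac{|C|}t\sum_{i,i'}|\Cov_C(\bar x_i,\bar x_{i'})|\le N^2K^{-1/2}.
$$
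Here $\Cov_C$ refers to a uniform column of the cell $C$. Given their cells $C_1,\dots,C_s$, the columns $a_j$ are independent. For numbers in $[0,1]$ we have $|\prod p_j-\prod p_j'|\le\sum|p_j-p_j'|$. So the conditional variances of $Z$ and of each $Z^{(l)}$ are at most $\sum_j\sum_{i,i'}|\Cov_{C_j}(\bar x_i,\bar x_{i'})|$. By convexity the same holds for $F$, and Chebyshev's inequality gives
$$
\Pr\{|F-\Ex(F|C_1,\dots,C_s)|>\sigma N\}\le sK^{-1/2}/\sigma^2\le\kappa/3.
$$
Put $c\eq\kappa/(3s2^K)$. The probability that some $|C_j|<ct$ is also at most $\kappa/3$. By~\eqref{F}, there are therefore cells $C_1,\dots,C_s$, each of size at least $ct$, with $\Ex(F|C_1,\dots,C_s)\ge U+\sigma N$. The inequality of arithmetic and geometric means, applied in each row, gives
$$
\Ex(F|C_1,\dots,C_s)\le\frac1s\sum_{j=1}^s\big[(1-\gamma)\Phi_{C_j}(s)+\gamma\,\Phi_{C_j}(s-1)\big].
$$
Thus one of these cells satisfies~\eqref{slack}.
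\end{proof}

In the first alternative of Lemma~\ref{lemSub}, the proposition holds. We therefore fix $\Omega$ as in the second alternative.

\subsection{A Collection with Few Positive Responses}

Define real exponents by
\begin{equation}\label{beta}
\beta_1\eq s-1,\qquad\beta_j\eq\frac{\beta_{j-1}-1}{1-u_j},\quad2\le j\le s-1.
\end{equation}
Since $0<u_j\le1/s$, induction gives $s-j\le\beta_j\le s-1$. In particular, $\beta_j\ge1$ and $u_j\beta_j\le1$. Summing the identities $\beta_j=\beta_{j-1}-1+u_j\beta_j$ and using~\eqref{sched}, we obtain
\begin{equation}\label{betalast}
\beta_{s-1}=1+\sum_{j=2}^{s-1}u_j\beta_j\ge d+1.
\end{equation}

We draw $Y_1,\dots,Y_{s+d}\in\Omega$ successively. Along the way we update a distribution $\mu_j$ on $\Omega$ and an integer-valued function $W_j$ on $\Omega$, both determined by $Y_1,\dots,Y_j$. Initially $\mu_0$ is uniform and $W_0=0$. Write
$$
z_{i,j}\eq\prod_{l\le j}\bar x_i(Y_l),\qquad r_{i,j}\eq\sum_a\mu_j(a)\bar x_i(a),\qquad\Phi_j(\beta)\eq\sum_{i=1}^Nz_{i,j}\,r_{i,j}^\beta.
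$$
Then $\Phi_0=\Phi_\Omega$, and each $\Phi_j$ is convex and non-increasing in $\beta>0$. For integer $\beta$, the value $\Phi_j(\beta)$ is the mean number of negative responses when $\beta$ independent samples from $\mu_j$ are added to $Y_1,\dots,Y_j$.

At step $j\le s-1$, apply Lemma~\ref{lemPair} to $u_j$, the distribution $\mu_{j-1}$, the partition into level sets of $W_{j-1}$, and the vectors with coordinates
\begin{equation}\label{vec}
v_i(a)\eq\big(z_{i,j-1}\,r_{i,j-1}^{\beta_j-1}\big)^{1/2}\big(\bar x_i(a)-r_{i,j-1}\big),
\end{equation}
where $0^0\eq1$. Let $P_j$, $g_j$ and $\xi_j$ be its output. At steps $j\ge s$, take $g_j=1$, $\xi_j=0$ and $P_j=\mu_{j-1}\times\mu_{j-1}$. In both cases, draw $Y_j$ from $\mu_{j-1}$ and put
$$
\mu_j(a)\eq g_j(a,Y_j)\,\mu_{j-1}(a),\qquad W_j(a)\eq W_{j-1}(a)+\xi_j(a,Y_j).
$$
Thus $\mu_j$ is the conditional law under $P_j$ of the first coordinate, given that the second equals $Y_j$. By (iii), $0\le W_j\le sN$, so for large $N$ there are at most $N^2$ level sets, as required. By construction,
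\begin{equation}\label{atom}
\mu_j(a)\le e^{W_j(a)}/|\Omega|.
\end{equation}

The next lemma is the central step. It shows that these $s+d$ correlated codewords leave at least as many zeros on average as $s$ independent ones, up to an error that does not depend on $N$.

\begin{lemma}\label{lemMean}
$\Ex Z(Y_1,\dots,Y_{s+d})\ge(1-\gamma)\Phi_\Omega(s)+\gamma\,\Phi_\Omega(s-1)-2s^2$.
\end{lemma}

\begin{proof}
Fix $j\le s-1$ and let $\Ex'$ be the expectation given $Y_1,\dots,Y_{j-1}$. Abbreviate $\beta=\beta_j$, $z_i=z_{i,j-1}$ and $r_i=r_{i,j-1}$. Since $\beta\ge1$,
$$
r_{i,j}^\beta\ge r_i^\beta+\beta r_i^{\beta-1}(r_{i,j}-r_i).
$$
Both marginals of $P_j$ equal $\mu_{j-1}$, so $\Ex'\bar x_i(Y_j)=r_i$ and
$$
\Ex'\big[\bar x_i(Y_j)(r_{i,j}-r_i)\big]=\Ex_{P_j}\big[(\bar x_i(a)-r_i)(\bar x_i(b)-r_i)\big].
$$
Multiply the tangent inequality by $z_i\bar x_i(Y_j)\ge0$, sum over $i$ and take expectations. This gives
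$$
\Ex'\Phi_j(\beta)\ge\Phi_{j-1}(\beta+1)+\beta\,\Ex_{P_j}\langle\vv(a),\vv(b)\rangle.
$$
By~\eqref{vec},
$$
\Ex_{\mu_{j-1}}\|\vv\|^2=\sum_iz_ir_i^\beta(1-r_i)=\Phi_{j-1}(\beta)-\Phi_{j-1}(\beta+1).
$$
Property (i) therefore yields
\begin{equation}\label{step}
\Ex'\Phi_j(\beta_j)\ge(1-u_j\beta_j)\,\Phi_{j-1}(\beta_j+1)+u_j\beta_j\,\Phi_{j-1}(\beta_j)-2s.
\end{equation}
For $j=1$, the right-hand side is $(1-\gamma)\Phi_\Omega(s)+\gamma\Phi_\Omega(s-1)-2s$. For $j\ge2$, convexity of $\Phi_{j-1}$ and~\eqref{beta} show that it is at least
$$
\Phi_{j-1}(\beta_j+1-u_j\beta_j)-2s=\Phi_{j-1}(\beta_{j-1})-2s.
$$
Given $Y_1,\dots,Y_{s-1}$, the remaining $d+1$ elements are independent samples from $\mu_{s-1}$. So, by~\eqref{betalast},
$$
\Ex Z(Y_1,\dots,Y_{s+d})=\Ex\Phi_{s-1}(d+1)\ge\Ex\Phi_{s-1}(\beta_{s-1}).
$$
Chaining the $s-1$ inequalities~\eqref{step} proves the lemma.
\end{proof}

\subsection{Change of Measure}

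A single increment of $W_j$ may be of order $\ln s$ times the average cost $\rho N/s$ of a step. There are about $s$ increments, however, so the upper tail of their sum is small. This is why no logarithm appears in our bounds.

\begin{lemma}\label{lemCost}
For $k\in[s+d]$, put $\ell_k\eq\frac N2\sum_{j<k}u_j^2+2\delta\rho N$. Then
$$
\Pr\{W_{k-1}(Y_k)>\ell_k\}\le\zeta\eq\exp\Big\{-\frac{s^{1/3}}{560\ln s}\Big\}.
$$
\end{lemma}

\begin{proof}
The function $u^2\ln(1/u)$ increases on $(0,1/4]$. Hence (iii) and~\eqref{sched} give
$$
0\le\xi_j\le10Nu_1^2\ln s\le\Lambda\eq70\rho N(\ln s)/s.
$$
Put $\lambda\eq\delta/(4\Lambda)$. As $\lambda\Lambda\le1$, we have $e^{\lambda\xi_j}\le1+(\lambda+\lambda^2\Lambda)\xi_j$. Let $D_j\eq N(u_j^2/2+3u_j^4)$ and
$$
\Psi_j\eq\Ex\sum_a\mu_j(a)e^{\lambda W_j(a)}.
$$
Applying (ii) on each level set of $W_{j-1}$, we obtain
$$
\Psi_j=\Ex\sum_ae^{\lambda W_{j-1}(a)}\sum_bP_j(a,b)e^{\lambda\xi_j(a,b)}\le\big(1+(\lambda+\lambda^2\Lambda)D_j\big)\Psi_{j-1}.
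$$
Since $\Psi_0=1$ and $Y_k$ is drawn from $\mu_{k-1}$,
$$
\Ex e^{\lambda W_{k-1}(Y_k)}=\Psi_{k-1}\le\exp\Big\{(\lambda+\lambda^2\Lambda)\sum_{j<k}D_j\Big\}.
$$
From $6u_j^2\le\delta$ we get $\sum_{j<k}D_j\le\ell_k-\delta\rho N\le2\rho N$. By Markov's inequality, the probability in question is at most
$$
\exp\{-\lambda\delta\rho N+2\lambda^2\Lambda\rho N\}=\exp\{-\delta^2\rho N/(8\Lambda)\}=\zeta.
$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Call an outcome $(Y_1,\dots,Y_{s+d})$ \emph{good} if its entries are distinct, $Z(Y_1,\dots,Y_{s+d})\ge U$, and $W_{k-1}(Y_k)\le\ell_k$ for all $k$.

Since $Z\le N$, Lemma~\ref{lemMean} and~\eqref{slack} give $\Pr\{Z\ge U\}\ge\sigma-2s^2/N$. By~\eqref{atom}, the probability that $W_{k-1}(Y_k)\le\ell_k$ and $Y_k$ repeats an earlier entry is at most
$$
(s+d)\,e^{(1+2\delta)\rho N}/|\Omega|\le(s+d)\,c^{-1}e^{-\delta\rho N}.
$$
Together with Lemma~\ref{lemCost}, this shows that the outcome is good with probability at least
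$$
\sigma-2s^2/N-(s+d)\zeta-(s+d)^2c^{-1}e^{-\delta\rho N}.
$$
For large $s$, independently of $\alpha$, we have $(s+d)\zeta\le\sigma/4$. The whole expression is then at least $\sigma/2$ for $N\ge N_0(s,d,\alpha)$.

By~\eqref{atom}, each good outcome has probability
$$
\prod_{k=1}^{s+d}\mu_{k-1}(Y_k)\le|\Omega|^{-(s+d)}\exp\sum_k\ell_k,
\qquad\text{where}\quad\sum_k\ell_k=\big(\eta+2\delta(s+d)\rho\big)N\le(\eta+4\delta s\rho)N.
$$
So there are at least $\frac\sigma2|\Omega|^{s+d}e^{-(\eta+4\delta s\rho)N}$ good outcomes. Each is an ordered $(s+d)$-set on which the rule accepts $H_0$. Dividing by $t^{s+d}$, we conclude that for large $N$
$$
\e_1(T,X)\ge\frac\sigma2\,c^{s+d}\,e^{-(\eta+4\delta s\rho)N}\ge e^{-(\eta+5\delta s\rho)N}.
$$
\end{proof}

\end{document}
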